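# Near-optimal nonlinear fusion of jointly Gaussian learners with unknown correlations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Information fusion; Bayesian reinforcement learning; Covariance intersection; Minimax lower bounds

## Abstract

Fused Bayesian-learner architectures merge $N$ Gaussian estimates of a $d$-dimensional policy gradient through their Kullback–Leibler barycenter. We study the smallest factor $\alpha$ for which the mean squared error matrix of a fused estimate is at most $\alpha$ times *every* local covariance. The local errors are assumed centered and jointly Gaussian, with unknown cross-correlations and with covariances bounded by the reported ones. In the worst case, the best barycenter has $\alpha=\Theta(\min\{N,d\})$, even if its weights depend on the data, and so does the best linear rule. We construct an unbiased nonlinear rule, defined by two convex programs, with $\alpha=O(\sqrt{d\log N})$. We also prove that every rule has worst-case factor $\Omega(\min\{N,\sqrt{d\log(2+N/d)},d^{5/9}\})$. The optimal factor is therefore $\Theta(N)$ for $N\le\sqrt d$ and $\Theta(\sqrt{d\log N})$ for $d^2\le N\le\exp(d^{1/9})$. For all $N\ge2$ and $d$, it is determined within a factor $O(\sqrt{\log N})$.

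## 1. Introduction

In decentralized Bayesian reinforcement learning, several agents estimate the same policy gradient, and each returns a Gaussian posterior for it [1,2]. Agents with different critics, kernels or simulators can be accurate in different directions. Their errors can also be correlated in ways that the network does not track. A fusion rule should preserve the accuracy of each agent without knowing these correlations.

The fused Bayesian-learner architectures (FBLAs) of Saucan, Das and Win [1] use the Kullback–Leibler barycenter of the local posteriors. For Gaussian densities this is covariance intersection (CI) [3]. With equal weights, Lemma 3.2 of [1] bounds the spectral radius of the fused covariance by the largest local one, which compares the network with its least accurate agent.

Here we compare it with the most accurate agent in every direction. A rule has *inflation factor* $\alpha$ if its error matrix is at most $\alpha$ times each local covariance. When the joint error covariance is known, the Gauss–Markov estimator achieves $\alpha=1$. The factor thus measures the price of not knowing the correlations.

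Optimality under unknown correlations has mainly been studied for linear rules. For two estimates, CI gives the best conservative covariance bound among unbiased linear rules [4,5]. For three or more estimates it need not [4,6]. Linear rules that minimize the worst-case trace were developed in [7]. Among nonlinear methods, Wang and Li [8] let the CI weights depend on the local estimates, and Koch [9] uses the largest local Mahalanobis distance as a robust test statistic. The best general inflation factor that we can derive from earlier results is $\min\{N,d\}$, which follows from [3,10]. We know of no earlier lower bound on this factor that grows with $N$ and $d$ and covers nonlinear rules.

For centered, jointly Gaussian errors whose covariances are bounded by the reported ones, this paper contributes:

- worst-case lower bounds of order $\min\{N,d\}$ for linear rules and for barycenters with data-dependent weights;
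- a rule with data-dependent *matrix* weights whose factor is $O(\sqrt{d\log N})$ on every instance;
- worst-case lower bounds for all rules, which match the better of these two rates when $N\le\sqrt d$ or $d^2\le N\le\exp(d^{1/9})$.

In particular, for $N=d^2$ the factor of the FBLA fusion rule can be reduced from order $d$ to order $\sqrt{d\log d}$, and no further.

Several ingredients are classical. Our design step modifies the log-determinant argument of Kiefer and Wolfowitz [10]. Replacing a maximum by a smooth $\ell_p$ norm with $p\approx\log N$ is familiar from Nemirovski's inequality [11]. The bound for linear rules is a variant of the Hadamard-matrix argument for projection constants, which goes back to Sobczyk [12]. The last construction uses second moments of likelihood ratios [13] and a random codebook, as in Wyner's soft covering [14].

Sec. 2 fixes the background. Sec. 3 presents the rule and its guarantee, and Sec. 4 gives the lower bounds for arbitrary rules. Proofs are collected in the appendices.

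## 2. Background

**Notation.** We write $X\preceq Y$ if $Y-X$ is positive semidefinite. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a linear map. The standard basis vectors are $\delta_j$. When $\mathbb R^d$ is identified with a space of matrices, it carries the Frobenius inner product and norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $N\ge2$.

**Fused Bayesian learners.** Agent $i$ reports a mean $m_i\in\mathbb R^d$ and a covariance $P_i\succ0$. For a probability vector $w$, the barycenter has moments [1, Proposition 3]

$$
P_{\mathrm F}^{-1}=\sum_iw_iP_i^{-1},\qquad m_{\mathrm F}=P_{\mathrm F}\sum_iw_iP_i^{-1}m_i. \tag{1}
$$

**Gaussian Poincaré inequality.** If $z$ is a standard Gaussian vector and $F$ is continuously differentiable and Lipschitz, then $\operatorname{Var}F(z)\le\mathbb E\|\nabla F(z)\|^2$ [15, Theorem 3.20].

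## 3. The residual-weighted fusion rule

### 3.1. Local learners and the inflation factor

Let $g\in\mathbb R^d$ be the unknown gradient and write $m_i=g+\varepsilon_i$. An *instance* is a tuple $(P_1,\dots,P_N)$. An error law is *admissible* if it satisfies the following assumptions.

**A.1)** The vector $(\varepsilon_1,\dots,\varepsilon_N)$ is centered and jointly Gaussian, possibly degenerate.

**A.2)** The reports are consistent: $\operatorname{Cov}(\varepsilon_i)\preceq P_i$ for every $i$.

A *rule* is a measurable function $\hat g$ of $(m_1,\dots,m_N)$, which may depend on the instance. Its inflation factor is the least $\alpha$ such that

$$
\mathbb E\{(\hat g-g)(\hat g-g)^\top\}\preceq\alpha P_i \tag{2}
$$

for every $i$, every $g$ and every admissible law. Equivalently, under every positive semidefinite quadratic loss, the rule's risk is at most $\alpha$ times the smallest reported local risk. This criterion concerns the actual error of the rule, and differs from the size of a single reported fused covariance.

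Let $\alpha_\star(N,d)$ be the supremum over instances of the infimum of this factor over rules. Define $\alpha_{\rm lin}(N,d)$ in the same way for linear rules $\sum_iK_im_i$. Define $\alpha_{\rm bar}(N,d)$ for the barycenters (1), allowing $w$ to depend on all the reports.

These three quantities are nondecreasing in $N$ and $d$: one can duplicate an agent together with its error, or append coordinates with unit reported variance and zero error. They are also at least $1$. Indeed, identical agents with identical errors provide a single Gaussian observation, which is minimax for each coordinate of its mean [16, Ch. 5].

**Proposition 1.** *Under A.1)–A.2),*

$$
\frac{\min\{N,d\}}{1600}\le\alpha_{\rm bar}(N,d)\le\min\{N,d\},\qquad
\frac{\min\{N,d\}}{32}\le\alpha_{\rm lin}(N,d)\le\min\{N,d\}.
$$

Thus neither fixed matrix weights nor data-dependent scalar weights improve the worst-case order.

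### 3.2. Fusion criterion and algorithm

Set

$$
W_i=P_i^{-1/2},\qquad p=2\lceil\ln N\rceil,\qquad r=\sqrt{pd}.
$$

The first step uses only the covariances. Choose matrices $\Omega_i\succeq0$ that maximize the concave function

$$
\log\det M-\sum_i\big(\operatorname{tr}\Omega_i+r\|\Omega_i\|\big),\qquad M=\sum_iW_i\Omega_iW_i. \tag{3}
$$

Let $\Pi_i$ be the orthogonal projector onto the eigenvectors of $W_iM^{-1}W_i$ with eigenvalue greater than $2$. These are the directions in which agent $i$ is substantially more precise than $M$.

The second step penalizes disagreement with each agent in those directions. For $y=(y_1,\dots,y_N)$ with $y_i\in\mathbb R^d$, define

$$
S(y)=1+\sum_i\|\Pi_iy_i\|^p,\qquad
\Psi(y)=\frac12\sum_iy_i^\top\Omega_iy_i+\frac d{2r}S(y)^{2/p}.
$$

The fused estimate is

$$
\hat g=\operatorname*{argmin}_{x\in\mathbb R^d}\ \Psi\big(W_1(x-m_1),\dots,W_N(x-m_N)\big). \tag{4}
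$$

> **Algorithm 1** Residual-weighted fusion.
>
> 1. If $p>d$, return (1) with weights that maximize $\det P_{\mathrm F}^{-1}$.
> 2. Otherwise, solve (3) and compute the projectors $\Pi_i$.
> 3. Return the solution of the strongly convex program (4).

The stationarity condition of (4) has the form of (1):

$$
\hat g=\Big(\sum_i\Lambda_i\Big)^{-1}\sum_i\Lambda_im_i,\qquad
\Lambda_i=W_i\Big(\Omega_i+\frac dr\mu_i\Pi_i\Big)W_i.
$$

Here $\mu_i=S(y)^{2/p-1}\|\Pi_iy_i\|^{p-2}$, evaluated at $y_i=W_i(\hat g-m_i)$. An agent gains weight when the fused estimate contradicts it where it is precise, and it gains weight only in those directions.

### 3.3. Theoretical guarantees

The first lemma shows that each agent has few such directions.

**Lemma 3.1.** *Program (3) has a maximizer, and every maximizer satisfies*

$$
M\succ0,\qquad\sum_i\big(\operatorname{tr}\Omega_i+r\|\Omega_i\|\big)=d,\qquad\operatorname{rank}\Pi_i\le r\quad\text{for all }i.
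$$

The second lemma shows that the penalty controls these directions while keeping the error small in the others.

**Lemma 3.2.** *Assume A.1)–A.2) and $p\le d$. The error $\Delta=\hat g-g$ of (4) satisfies:*

*(i) $\mathbb E\Delta=0$ and $\mathbb E\{\Delta\Delta^\top\}\preceq e\,rM^{-1}$;*

*(ii) $\mathbb E\max_i\|\Pi_iW_i(\hat g-m_i)\|^2\le(1+2e)r$.*

**Theorem 3.3.** *Under A.1)–A.2), on every instance, the output of Algorithm 1 is unbiased and satisfies*

$$
\mathbb E\{(\hat g-g)(\hat g-g)^\top\}\preceq50\sqrt{d\lceil\ln N\rceil}\;P_i\qquad\text{for all }i.
$$

The error of Algorithm 1 is a function of $(\varepsilon_1,\dots,\varepsilon_N)$ alone. The matrix bound therefore also holds in the Bayesian setting, where $g$ is random and may be correlated with the errors.

## 4. Lower bounds for arbitrary rules

The bounds in this section cover biased and nonlinear rules. In particular, they cover every communication protocol whose output is determined by the local posteriors.

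### 4.1. Two-group instances

We split the agents into groups A and B. We use only laws under which all members of A have one error $\varepsilon^A$ and all members of B have one error $\varepsilon^B$. The groups' disagreement is $D=\varepsilon^A-\varepsilon^B$.

For an orthogonal projector $Q$ and $\gamma>0$, an agent of *type* $(Q,\gamma)$ reports

$$
P=2\gamma Q+2T(I-Q).
$$

In each construction, $T$ is any fixed upper bound on the norms of all the covariances of $\varepsilon^A$ and $\varepsilon^B$ used there. Every $\Sigma\succeq0$ satisfies $\Sigma\preceq2Q\Sigma Q+2(I-Q)\Sigma(I-Q)$. Hence A.2) holds for this agent whenever its error, projected by $Q$, has covariance at most $\gamma I$.

**Lemma 4.1.** *Suppose that a rule has factor $\alpha$ on a two-group instance. There is a random function $f:\mathbb R^d\to\mathbb R^d$, independent of the errors and with a distribution not depending on their law, such that*

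$$
\mathbb E\Big\{e^{-\|\varepsilon^B\|/(4\sqrt d)}\,\langle u,\varepsilon^B+f(D)\rangle^2\Big\}\le2\gamma\alpha \tag{5}
$$

*for every admissible two-group law, every agent of type $(Q,\gamma)$, and every unit vector $u$ in the range of $Q$.*

In both constructions below, $D$ contains a large error along one direction. If this error comes from B, the rule must follow A in that direction, and conversely. Background noise with random variances forces the rule to respond in nearly the same way, on average, in the two cases.

### 4.2. Hard instances and the optimal factor

The first construction uses two incoherent orthogonal decompositions of $\mathbb R^{n\times n}$.

**Lemma 4.2.** *If $n\ge4$ is a power of two, then $\alpha_\star(2n,n^2)\ge cn$.*

The second construction also hides the direction of the error in a codebook, which produces the logarithmic factor.

**Lemma 4.3.** *Let $L\ge1$ be a power of two, let $n=L^2$, and let $q\ge L^7$ be an integer. Then*

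$$
\alpha_\star\big(3nq\,16^L,\ nq\big)\ge c\sqrt{nqL}.
$$

**Theorem 4.4.** *Under A.1)–A.2), for all $N\ge2$ and $d\ge1$,*

$$
c\min\Big\{N,\ \sqrt{d\ln(2+N/d)},\ d^{5/9}\Big\}\le\alpha_\star(N,d)\le\min\Big\{N,\ d,\ 50\sqrt{d\lceil\ln N\rceil}\Big\}.
$$

The two sides always differ by at most a factor $C\sqrt{\ln N}$. They agree up to absolute constants in the following regimes.

| Number of agents | Best barycenter or linear rule | Best rule |
|---|---|---|
| $N\le\sqrt d$ | $\Theta(N)$ | $\Theta(N)$ |
| $d^2\le N\le\exp(d^{1/9})$ | $\Theta(d)$ | $\Theta(\sqrt{d\ln N})$ |

In the second row, $d^2$ can be replaced by $d^{1+\eta}$ for any fixed $\eta>0$, with constants depending on $\eta$.

## 5. Conclusion

For jointly Gaussian errors with consistent reports, the FBLA barycenter has an order-optimal worst-case inflation factor when $N\le\sqrt d$. For large networks, a convex nonlinear rule improves the factor to $O(\sqrt{d\log N})$. This rate is optimal, including the logarithm, for $d^2\le N\le\exp(d^{1/9})$.

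A gap of at most $O(\sqrt{\log N})$ remains outside these regimes. The upper bound uses joint Gaussianity, and we do not know whether Gaussian marginals suffice. The results concern growth rates for a single fusion step. We have not optimized the constants, analyzed a gossip implementation of Algorithm 1, or realized the hard instances through a particular Markov decision process.

## Appendix A. Proof of Proposition 1

*Upper bounds.* For weights that depend only on the instance, (1) is linear and $m_{\mathrm F}-g=P_{\mathrm F}\sum_iw_iP_i^{-1}\varepsilon_i$. By convexity of the square and A.2), its error matrix is at most

$$
P_{\mathrm F}\Big(\sum_iw_iP_i^{-1}\Big)P_{\mathrm F}=P_{\mathrm F}.
$$

Equal weights give $P_{\mathrm F}\preceq NP_i$. If $w$ maximizes $\log\det P_{\mathrm F}^{-1}$, differentiation toward the $i$-th vertex of the simplex gives $\operatorname{tr}(P_{\mathrm F}P_i^{-1})\le d$. Hence $P_{\mathrm F}\preceq dP_i$.

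*Barycenters.* Let $n=\min\{N,d\}$. Since $\alpha_{\rm bar}\ge1$, we may assume $n\ge8$. Take $n$ agents in $\mathbb R^n$ with

$$
P_j^{-1}=I+n\delta_j\delta_j^\top,\qquad\varepsilon_j=z-z_j\delta_j,\qquad z\sim\mathcal N(0,I).
$$

This law is admissible. For any weights, coordinate $j$ of $m_{\mathrm F}-g$ equals $(1-w_j)z_j/(1+nw_j)$.

At most $n/4$ weights exceed $4/n$. For every other index, the coefficient of $z_j$ is at least $1/10$. The expected number of indices with $|z_j|\ge1/2$ is at least $n/2$. Consequently,

$$
\mathbb E\|m_{\mathrm F}-g\|^2\ge\frac{n/2-n/4}{400}=\frac n{1600}.
$$

Applying (2) to agent $j$ in direction $\delta_j$ and summing over $j$ bounds the left side by $\alpha n/(n+1)\le\alpha$.

*Linear rules.* Let $n$ be the largest power of two not exceeding $\min\{N/2,d\}$. Let $h_1,\dots,h_n$ be the standard basis of $\mathbb R^n$, and let $h_{n+1},\dots,h_{2n}$ be the normalized columns of a Hadamard matrix. Both are orthonormal bases, and

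$$
\langle h_j,h_k\rangle^2=1/n\qquad(j\le n<k). \tag{A.1}
$$

In the terminology of Sec. 4.1, give agent $j$ type $(h_jh_j^\top,1)$, and let group A consist of the first $n$ agents. A finite factor forces $\sum_jK_j=I$, because $g$ is arbitrary. The fused error is then $K\varepsilon^A+(I-K)\varepsilon^B$, where $K=\sum_{j\le n}K_j$.

Give the group containing $j$ zero error, and give the other group the error $\sqrt n\,t\,h_j$ with $t\sim\mathcal N(0,1)$. This law is admissible by (A.1). Condition (2) for agent $j$ yields

$$
\big|h_j^\top Kh_j-\mathbf 1_{\{j\le n\}}\big|\le\sqrt{2\alpha/n}.
$$

Computing $\operatorname{tr}K$ in both bases gives $1\le2\sqrt{2\alpha/n}$. Thus $\alpha\ge n/8\ge\min\{N,d\}/32$. ∎

## Appendix B. Proofs of Lemmas 3.1 and 3.2 and Theorem 3.3

**Lemma 3.1.** The objective (3) is upper semicontinuous, is finite somewhere, and equals $-\infty$ when $M$ is singular. It tends to $-\infty$ as $\sum_i\operatorname{tr}\Omega_i\to\infty$. Hence a maximizer exists and has $M\succ0$.

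Multiplying all the $\Omega_i$ by $t$ and differentiating at $t=1$ gives the stated identity.

Let $k=\operatorname{rank}\Pi_i$. Replacing $\Omega_i$ by $\Omega_i+t\Pi_i$, with $t>0$, increases the subtracted sum by at most $t(k+r)$. Optimality therefore implies

$$
2k\le\operatorname{tr}(W_iM^{-1}W_i\Pi_i)\le k+r,
$$

so $k\le r$. ∎

**Lemma 3.2, claim (i).** The function $\Psi$ is even. It is smooth because $p$ is even and $S\ge1$. It is convex because $S^{1/p}$ is a norm of an affine function of $y$.

In the Hessian of $\frac12S^{2/p}$, the term proportional to $\nabla S\nabla S^\top$ has a nonpositive coefficient. Also, the Hessian of $\|\Pi_iy_i\|^p$ is at most $p(p-1)\|\Pi_iy_i\|^{p-2}I$. With $\mu_i$ as in Sec. 3.2, the matrix $H=\nabla^2\Psi(y)$ therefore satisfies

$$
\operatorname{diag}(\Omega_i)\preceq H\preceq\operatorname{diag}\Big(\Omega_i+\frac dr(p-1)\mu_iI\Big).
$$

Hölder's inequality gives $\sum_i\mu_i\le N^{2/p}\le e$, and Lemma 3.1 gives $\sum_i\|\Omega_i\|\le d/r$. Since $r^2=pd$, every $v=(v_1,\dots,v_N)$ satisfies

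$$
v^\top Hv\le\frac dr\big(1+e(p-1)\big)\max_i\|v_i\|^2\le e\,r\max_i\|v_i\|^2. \tag{B.1}
$$

Stack the matrices $W_i$ into $W$ and the vectors $\xi_i=W_i\varepsilon_i$ into $\xi$. Then $\Delta=\Delta(\xi)$ minimizes $\Psi(W\Delta-\xi)$. This objective has Hessian $G=W^\top HW\succeq M$, so its minimizer is unique. It follows that $\Delta(-\xi)=-\Delta(\xi)$.

By the implicit function theorem, $\Delta$ is smooth with Jacobian $G^{-1}W^\top H$. For $a\in\mathbb R^d$, the Cauchy–Schwarz inequality for the form $H$, followed by (B.1), gives

$$
(a^\top G^{-1}W^\top Hv)^2\le(a^\top G^{-1}a)(v^\top Hv)\le e\,r\,(a^\top M^{-1}a)\max_i\|v_i\|^2.
$$

By A.1)–A.2), we can write $\xi_i=B_iz$ with a common standard Gaussian vector $z$ and $\|B_i\|\le1$. The gradient of $a^\top\Delta$ with respect to $z$ thus has squared norm at most $e\,r\,a^\top M^{-1}a$. This function is Lipschitz and odd, so its mean is zero. The Poincaré inequality proves (i).

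**Claim (ii).** Let $y=W\Delta-\xi$. Comparing the minimizer $\Delta$ with zero gives

$$
\frac d{2r}\max_i\|\Pi_iy_i\|^2\le\Psi(y)\le\Psi(-\xi).
$$

The quadratic part of $\Psi(-\xi)$ has mean at most $\frac12\sum_i\operatorname{tr}\Omega_i\le d/2$. The variable $\|\Pi_i\xi_i\|^2$ is stochastically dominated by a chi-squared variable with $k\le r$ degrees of freedom. Hence

$$
\mathbb E\|\Pi_i\xi_i\|^p\le k(k+2)\cdots(k+p-2)\le(r+p-2)^{p/2}.
$$

Since $p\le d$ implies $p\le r$, Jensen's inequality gives

$$
\mathbb E\{S(-\xi)^{2/p}\}\le1+N^{2/p}(r+p-2)\le2er.
$$

Combining these bounds proves (ii). ∎

**Theorem 3.3.** If $p>d$, the output is unbiased and has factor at most $d\le r$ by Appendix A. Otherwise, it is unbiased by Lemma 3.2. For a unit vector $u$, write

$$
u^\top W_i\Delta=u^\top(I-\Pi_i)W_i\Delta+u^\top\Pi_iy_i+u^\top\Pi_i\xi_i.
$$

The first term has second moment at most $2er$, by Lemma 3.2(i) and the definition of $\Pi_i$. The other two have second moments at most $(1+2e)r$ and $1$. Therefore

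$$
\mathbb E(u^\top W_i\Delta)^2\le\big(\sqrt{2e}+\sqrt{1+2e}+1\big)^2r\le35r\le50\sqrt{d\lceil\ln N\rceil}.
$$

This is the claimed matrix inequality. ∎

## Appendix C. Proofs of Lemmas 4.1 and 4.2

**Lemma 4.1.** Write the output of the rule as $y+\phi(y,D)$ when B reports $y$ and A reports $y+D$. Let $\pi$ be the probability density proportional to $\exp(-\|y\|/(4\sqrt d))$. Averaging (2) over $g\sim\pi$ gives

$$
\mathbb E\int\langle u,\varepsilon^B+\phi(g+\varepsilon^B,D)\rangle^2\,\pi(g)\,dg\le2\gamma\alpha.
$$

Substitute $y=g+\varepsilon^B$ and use $\pi(y-\varepsilon^B)\ge\pi(y)e^{-\|\varepsilon^B\|/(4\sqrt d)}$. This proves (5) with $f(D)=\phi(Y,D)$, where $Y\sim\pi$ is independent of everything else. ∎

All subsequent expectations involving $f$ include the average over $Y$.

**Lemma 4.2.** Work in $\mathbb R^{n\times n}$, with the vectors $h_1,\dots,h_{2n}$ of Appendix A. Agent $j$ has type $(Q_j,24)$, where $Q_jX=h_jh_j^\top X$. Group A consists of the first $n$ agents. Consider a rule with finite factor $\alpha$.

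*Step 1: a reference law.* Take independent $\sigma_j\sim\mathrm{Unif}[1,2]$ and $z_j\sim\mathcal N(0,I_n)$, and put

$$
\zeta_j=\sigma_jz_j,\qquad D=\sum_{j=1}^{2n}h_j\zeta_j^\top.
$$

Denote expectation under this law by $\mathbb E_0$. Each $\zeta_j$ is spherically symmetric. With $\chi=\|z_j\|/\sqrt n$, the density of $\|\zeta_j\|/\sqrt n$ is

$$
\nu(x)=\mathbb E\{\chi^{-1}\mathbf 1_{\{x/2\le\chi\le x\}}\}\le e^{-x^2/16}\,\mathbb E\{\chi^{-1}e^{\chi^2/4}\}\le2e^{-x^2/16}.
$$

The last step uses Cauchy–Schwarz, $\mathbb E\chi^{-2}=n/(n-2)\le2$, and $\mathbb Ee^{\chi^2/2}=(1-1/n)^{-n/2}\le2$.

For $t\sim\mathcal N(0,16)$, the density of $|t|$ is $\nu_0(x)=(8\pi)^{-1/2}e^{-x^2/32}$. Since $x/4\le x^2/32+1/2$,

$$
\nu(x)\le17e^{-x/4}\nu_0(x). \tag{C.1}
$$

*Step 2: comparison with admissible laws.* Fix $j$, a unit vector $w\in\mathbb R^n$, and the scales $\sigma_k$ for $k\ne j$. Put $Z=\sum_{k\ne j}h_k\zeta_k^\top$ and $\zeta=\sqrt n\,t\,w$, with $t$ independent of $Z$. Define

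$$
(\varepsilon^A,\varepsilon^B)=
\begin{cases}(Z,\ -h_j\zeta^\top),&j\le n,\\ (Z+h_j\zeta^\top,\ 0),&j>n.\end{cases}
$$

These errors are centered and jointly Gaussian, and $\operatorname{Cov}(Z)\preceq8I$. The term $h_j\zeta^\top$ affects only the group that does not contain $j$. By (A.1), its projection for any member of that group has covariance at most $16I$. The law is therefore admissible.

In both cases the disagreement is $Z+h_j\zeta^\top$. Apply (5) with $u=h_jw^\top$; its exponential weight is at least $e^{-|t|/4}$. Average over the scales and over $w$ uniform on the sphere. Then $\zeta$ is spherically symmetric and independent of $Z$, so (C.1) allows us to replace it by $\zeta_j$:

$$
\mathbb E_0\Big(\frac{h_j^\top f(D)\zeta_j}{\|\zeta_j\|}-\mathbf 1_{\{j\le n\}}\|\zeta_j\|\Big)^2\le C\alpha.
$$

Let $R_j=\mathbb E_0\{h_j^\top f(D)\zeta_j/\sigma_j^2\}$. We have $\mathbb E_0\{\|\zeta_j\|^2/\sigma_j^2\}=n$ and $\mathbb E_0\{\|\zeta_j\|^2/\sigma_j^4\}\le n$. By Cauchy–Schwarz, the expectation defining $R_j$ converges absolutely, and

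$$
|R_j-n\mathbf 1_{\{j\le n\}}|\le C\sqrt{\alpha n}. \tag{C.2}
$$

*Step 3: a trace identity.* Given the scales, the columns of $D$ are independent Gaussian vectors with covariance $\Gamma=\sum_k\sigma_k^2h_kh_k^\top$. Gaussian conditioning gives $\mathbb E_0\{\zeta_j\mid D,\sigma,Y\}=\sigma_j^2D^\top\Gamma^{-1}h_j$. Hence

$$
R_j=\mathbb E_0\{h_j^\top f(D)D^\top\Gamma^{-1}h_j\}.
$$

The sums over $j\le n$ and over $j>n$ both equal $\mathbb E_0\operatorname{tr}(f(D)D^\top\Gamma^{-1})$. Subtracting them and using (C.2) gives $n^2\le Cn\sqrt{\alpha n}$. Thus $\alpha\ge cn$. ∎

## Appendix D. Proof of Lemma 4.3

*Step 1: a likelihood-ratio estimate.* Let $0<\rho_j\le\rho\le1/2$ for $j\le K$, and suppose that $K\rho^4\le1$. For $s\in\{\pm1\}^K$, let $\ell_s$ be the density of $\bigotimes_j\mathcal N(\sqrt{\rho_j}s_j,1-\rho_j)$ with respect to $\mathcal N(0,I_K)$. For a list $\mathcal S$ of sign vectors, define

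$$
\psi_j^{\mathcal S}(x)=\frac1{\sqrt{\rho_j}\,|\mathcal S|}\sum_{s\in\mathcal S}s_j\ell_s(x).
$$

Norms and inner products in this step are those of $L^2(\mathcal N(0,I_K))$. We claim that, when $\mathcal S$ is the full cube,

$$
\|\psi_j^{\mathcal S}-x_j\|^2\le C(\rho^2+K\rho^4). \tag{D.1}
$$

In one dimension, with parameter $\lambda\le1/2$, a Gaussian integral gives

$$
\langle\ell_s,\ell_{s'}\rangle=\kappa\exp\Big(\frac{\lambda ss'}{1-\lambda^2}\Big),\qquad
\kappa=\frac{e^{-\lambda^2/(1-\lambda^2)}}{\sqrt{1-\lambda^2}}=1-\frac{\lambda^2}2+O(\lambda^4).
$$

Consequently, $\ell^{\rm ev}=(\ell_1+\ell_{-1})/2$ and $\ell^{\rm od}=(\ell_1-\ell_{-1})/2$ satisfy

$$
\|\ell^{\rm ev}\|^2=\kappa\cosh\frac\lambda{1-\lambda^2}=1+O(\lambda^4),\qquad
\|\ell^{\rm od}\|^2=\kappa\sinh\frac\lambda{1-\lambda^2}=\lambda\big(1+O(\lambda^2)\big).
$$

They also satisfy $\langle\ell^{\rm ev},1\rangle=1$ and $\langle\ell^{\rm od},x\rangle=\sqrt\lambda$. For the full cube,

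$$
\psi_j^{\mathcal S}(x)=\rho_j^{-1/2}\ell^{\rm od}(x_j)\prod_{k\ne j}\ell^{\rm ev}(x_k),
$$

where each factor uses the parameter of its coordinate. Thus $\langle\psi_j^{\mathcal S},x_j\rangle=1$, and the left side of (D.1) is at most $(1+C\rho^2)e^{CK\rho^4}-1$. This proves the claim.

The same integral gives $\|\ell_s\|^2\le e^{2K\rho}$. If $\mathcal S$ consists of independent uniform sign vectors, the bias–variance decomposition therefore yields

$$
\mathbb E_{\mathcal S}\|\psi_j^{\mathcal S}-x_j\|^2\le C(\rho^2+K\rho^4)+\frac{e^{2K\rho}}{\rho_j|\mathcal S|}. \tag{D.2}
$$

*Step 2: the reference law and the codebook.* Work in $\mathbb R^{n\times q}$, with rows indexed by $l$ and columns by $k$. Set

$$
a=(L^3/q)^{1/4},\qquad b=L^{-1/2},\qquad\beta=\sqrt{nqL}.
$$

Then $a,b\le1$, and

$$
\beta=a^2q=\frac{n^2b^2}{a^2},\qquad\frac{a^2}n=\frac L\beta. \tag{D.3}
$$

Under the reference law $\mathbb E_0$, take independent $\theta_l,\theta'_k\sim\mathrm{Unif}[1,2]$ and $x_{lk}\sim\mathcal N(0,1)$, and put

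$$
v_{lk}=\theta_l+\theta'_k,\qquad D_{lk}=\sqrt{v_{lk}}\,x_{lk}.
$$

Include independent auxiliary variables $\tau\sim\mathrm{Unif}[a/2,a]$ and $\tau'\sim\mathrm{Unif}[b/2,b]$.

Let $\psi^{\rm row}_{lk}$ be the function $\psi_k^{\mathcal S}$ evaluated on row $l$ of $x$, with the full cube $\mathcal S=\{\pm1\}^q$ and parameters $(\tau^2/v_{lk})_{k\le q}$. Since $qa^8=L^6/q\le1$, estimate (D.1) applies and gives

$$
\mathbb E_0(\psi^{\rm row}_{lk}-x_{lk})^2\le C(a^4+qa^8)\le C/L. \tag{D.4}
$$

For a list $\mathcal C$ of $16^L$ vectors in $\{\pm1\}^n$, let $\psi^{\rm col}_{lk}$ be $\psi_l^{\mathcal C}$ evaluated on column $k$ of $x$, with parameters $(\tau'^2/v_{lk})_{l\le n}$. These parameters lie between $1/(16L)$ and $1/(2L)$. For a random list, the right side of (D.2) is at most $C/L^2+16Le^L/16^L\le C/L$. We can therefore fix a list such that

$$
\frac1{nq}\sum_{l,k}\mathbb E_0(\psi^{\rm col}_{lk}-x_{lk})^2\le C/L. \tag{D.5}
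$$

This choice does not depend on the fusion rule.

*Step 3: the instance.* Group A has one agent for each row $l$, of type $(Q_l,5)$, where $Q_l$ projects onto that row.

Let $\mathcal H$ be the set of columns of an $n\times n$ Hadamard matrix. Group B has one agent for each column $k$ and each $s\in\mathcal C\cup\mathcal H$. Its type is $(Q_{s,k},a^2/n)$, where $Q_{s,k}$ projects onto the unit vector $u_{s,k}=s\delta_k^\top/\sqrt n$. The number of agents is at most $n+q(16^L+n)\le3nq\,16^L$.

Consider a rule with finite factor $\alpha$, and write $f_{lk}$ for the entries of $f(D)$. Given the variances, the law $\varepsilon^A=D$, $\varepsilon^B=0$ is admissible. The vectors $u_{s,k}$ with $s\in\mathcal H$ form an orthonormal basis. Thus (5) and (D.3) give

$$
\frac1{nq}\sum_{l,k}\mathbb E_0f_{lk}^2\le\frac{2\alpha L}\beta. \tag{D.6}
$$

Define the average response of the rule by

$$
J=\frac1{nq}\sum_{l,k}\mathbb E_0\{f_{lk}\,x_{lk}/\sqrt{v_{lk}}\}.
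$$

Define $J^{\rm row}$ and $J^{\rm col}$ by replacing the explicit factor $x_{lk}$ with $\psi^{\rm row}_{lk}$ and $\psi^{\rm col}_{lk}$, respectively. Cauchy–Schwarz and (D.4)–(D.6) show that

$$
|J^{\rm row}-J|+|J^{\rm col}-J|\le C\sqrt{\alpha/\beta}. \tag{D.7}
$$

*Step 4: an error of group B along a row.* Fix $l$, a vector $s\in\{\pm1\}^q$, the variance parameters, and $\vartheta\in[0,2]$. Let $Z$ have independent centered Gaussian entries with the variances of Step 2, except that $\theta_l$ is replaced by $\vartheta$. For an independent $t\sim\mathcal N(0,a^2)$, set

$$
\varepsilon^A=Z,\qquad\varepsilon^B=-t\,\delta_ls^\top.
$$

This law is admissible: $\operatorname{Cov}(Z)\preceq4I$, and every agent of B has projected variance $a^2/n$.

Apply (5) with $u=\delta_ls^\top/\sqrt q$. Average over uniform $s$, over $\vartheta\sim\mathrm{Unif}[0,2]$, and over the remaining variance parameters. Then restrict the nonnegative integrand to the event

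$$
(t,\ \vartheta+t^2)\in[a/2,a]\times[1,2].
$$

On this event the weight in (5) is at least $e^{-1/4}$. Since $a\le1$, the density of $(t,\vartheta+t^2)$ on the whole rectangle is at least an absolute constant times the uniform density. Renaming this pair $(\tau,\theta_l)$, we obtain

$$
\mathbb E_l\Big(\frac1{q\tau}\sum_ks_kf_{lk}-1\Big)^2\le\frac{C\alpha}{a^2q}=\frac{C\alpha}\beta.
$$

Under $\mathbb E_l$, the variance parameters and $\tau$ have their reference distributions, and $s$ is independent and uniform. Given these variables, row $l$ has independent entries $\mathcal N(\tau s_k,v_{lk}-\tau^2)$, and the other rows have their reference law.

The conditional likelihood ratio with respect to $\mathbb E_0$ is precisely $\ell_s$, evaluated on row $l$ of $x$. Hence

$$
\mathbb E_l\{s_kf_{lk}/\tau\}=\mathbb E_0\{f_{lk}\,\psi^{\rm row}_{lk}/\sqrt{v_{lk}}\}.
$$

Jensen's inequality and averaging over $l$ give

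$$
|J^{\rm row}-1|\le C\sqrt{\alpha/\beta}. \tag{D.8}
$$

*Step 5: an error of group A along a column.* Fix $k$ and $s\in\mathcal C$. Construct $Z$ as in Step 4, now replacing $\theta'_k$ by $\vartheta$. For an independent $t\sim\mathcal N(0,b^2)$, set

$$
\varepsilon^A=Z+t\,s\delta_k^\top,\qquad\varepsilon^B=0.
$$

Each row of $\varepsilon^A$ has covariance at most $(4+b^2)I\preceq5I$, so the law is admissible.

Apply (5) with $u=u_{s,k}$. Average as in Step 4, with $s$ uniform in the list $\mathcal C$, and restrict to $(t,\vartheta+t^2)\in[b/2,b]\times[1,2]$. Renaming this pair $(\tau',\theta'_k)$ gives

$$
\mathbb E'_k\Big(\frac1{n\tau'}\sum_ls_lf_{lk}\Big)^2\le\frac{C\alpha a^2}{n^2b^2}=\frac{C\alpha}\beta.
$$

Here $\mathbb E'_k$ differs from the reference law only in that column $k$ has conditionally independent entries $\mathcal N(\tau's_l,v_{lk}-\tau'^2)$. The same change of measure gives

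$$
\mathbb E'_k\{s_lf_{lk}/\tau'\}=\mathbb E_0\{f_{lk}\,\psi^{\rm col}_{lk}/\sqrt{v_{lk}}\}.
$$

Therefore

$$
|J^{\rm col}|\le C\sqrt{\alpha/\beta}. \tag{D.9}
$$

Together, (D.7)–(D.9) imply $1\le C\sqrt{\alpha/\beta}$. Thus $\alpha\ge c\beta=c\sqrt{nqL}$. ∎

## Appendix E. Proof of Theorem 4.4

The upper bound combines Proposition 1 and Theorem 3.3.

For the lower bound, let $n$ be the largest power of two not exceeding $\min\{N/2,\sqrt d\}$. If $n\ge4$, use Lemma 4.2 and monotonicity. If $n<4$, use $\alpha_\star\ge1$. In both cases,

$$
\alpha_\star(N,d)\ge c\min\{N,\sqrt d\}.
$$

This proves the claim for $N<48d$, since $\ln(2+N/d)$ is then bounded.

For $N\ge48d$, let $L$ be the largest power of two such that $3d\,16^L\le N$ and $L^9\le d$. The value $L=1$ satisfies both conditions, and maximality gives

$$
L\ge c\min\{\ln(2+N/d),\ d^{1/9}\}.
$$

Take $n=L^2$ and $q=\lfloor d/n\rfloor$. Then $q\ge L^7$ and $d/2\le nq\le d$. Lemma 4.3 and monotonicity give $\alpha_\star(N,d)\ge c\sqrt{dL}$, as required. ∎
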